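\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\ch}{ch}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\stoch}{\mathfrak{s}}
\newcommand{\trn}{^{\intercal}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
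\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Classification of Convex Exponential Families\\ of Stochastic Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A family of stochastic matrices defined by linear constraints, such as lumpability or
equality of rows, may or may not be an exponential family. We classify those that are,
over all finite strongly connected graphs. Every convex exponential family is generated
by a tree of zero-sum games played along the trajectory, in each of which the fortunes of
the players are either martingales or bounded. Conversely, every such tree is realized by
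a finite chain and determines the information geometry of the family. While convex
exponential families of distributions are simplices, for Markov chains every polytope
occurs up to projective equivalence. For positive matrices the classification becomes an
explicit list, in which lumpability is the only mechanism.
\end{abstract}

\tableofcontents

\section{Introduction}

A statistical model is usually specified in one of two ways: by linear constraints on
probabilities, or by linear constraints on their logarithms. Models of the second kind
are exponential families (e-families). For distributions on a finite set, the models of
both kinds at once are known. By theorems of Nagaoka \cite{Nag17} and of Ohara and Ishi
\cite{OI17}, each is the set of mixtures of finitely many distributions with disjoint
supports. In particular, it is a simplex.

Nagaoka \cite{Nag05} extended e-families to irreducible stochastic matrices, where they
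support a parallel theory of estimation and projection \cite{HW16}. Many Markov models
are specified by linear constraints on transition probabilities. Examples are lumpable
chains \cite{KS}, context trees, sparse Markov chains \cite{JXCK}, chains with a symmetry
group, and finite-state sources with tied parameters. Whether they are exponential has
been studied one class at a time. Images of a full family under Markov embeddings are
e-families \cite{WW24}. A context tree model is an e-family exactly when its contexts are
the states of a finite-state machine \cite{TK07,TN17}.

Watanabe and Wolfer \cite{WW} investigated lumpable families. They gave necessary and,
separately, sufficient combinatorial conditions, and found e-families that none of their
sufficient conditions explains. They also proved that an arbitrary linearly constrained
family is exponential if and only if it has the dimension of its exponential hull. This
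tests a given family, but does not say which families pass the test or why. In this paper
we determine all of them.

\subsection*{Major contributions}

\begin{enumerate}[$\diamond$]
\item \textbf{Structure theorem.}
Color the transitions of a chain, and place the colors at the leaves of a tree. Let the
children of each internal node play a zero-sum game in which, whenever a color occurs,
the child containing it pays prescribed amounts to its siblings. Suppose that every game
is either \emph{fair} (the fortunes are martingales) or \emph{bounded}. Then perturbing
the chain linearly along the fair payoffs produces a convex e-family. We prove that
\emph{every convex e-family, on every strongly connected graph, arises in this way}
(Theorem~\ref{thm:main}). The tree can be computed in polynomial time.

\item \textbf{Realization and complete invariant.}
Every tree, with any assignment of the two types of games, is realized by a finite chain,
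provided that the bounded games have integer payoffs (Theorem~\ref{thm:realization}).
The spans of the fair and of the bounded payoffs classify pointed convex e-families up to
affine bijections preserving the divergence rate (Theorem~\ref{thm:invariant}).

\item \textbf{Monotonicity and universality.}
The monotonicity theorem of \cite{WW} holds for all convex e-families. Every polytope is
projectively equivalent to the closure of a convex e-family (Theorem~\ref{thm:polytope}),
and neither the depth of the tree nor the number of alternations between types can be
bounded (Proposition~\ref{prop:depth}).

\item \textbf{Explicit classifications.}
We list all convex e-families of positive matrices (Theorem~\ref{thm:positive}). Each is
governed by a lumping map, although none is assumed. For models with tied rows, we
extend the context tree theorem and show where it ceases to hold.
\end{enumerate}

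Several ingredients have precedents. Section~\ref{sec:colored} combines the open--closed
argument of \cite[Theorem~4.2]{WW} with a version of the Hadamard algebra argument of
\cite{Nag17,OI17}. Splitting an additive functional into a martingale and a coboundary
goes back to Gordin \cite{Gor}. Matching two sign vectors by a positive rescaling is
standard for reaction networks \cite{MR}. The merging step in
Section~\ref{sec:necessary} is akin to the recursive analysis of S-matrices and of
S-systems of cones \cite{Klee,KHL}. Finally, for tied rows, our rank condition and
hierarchy parallel the rank theorems for free-choice, equal conflict and multi-level
Petri nets \cite{DE,TS,RTS}. These connections are not used as black boxes; the arguments
we need are given in full.

\section{Preliminaries}

\subsection{Notation}

Throughout, $(\cY,\cE)$ is a finite strongly connected digraph with
$\emptyset\ne\cE\subset\cY^2$. Functions on $\cE$ are viewed as matrices vanishing outside
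$\cE$, and $\cW=\cW(\cY,\cE)$ is the set of row-stochastic matrices with support exactly
$\cE$. The entrywise product is $\odot$; quotients, $\exp$ and $\log$ are also entrywise.
A vector is positive when all its entries are. We write $\one$ for the all-one vector,
$\one_A$ for the indicator of $A$, and $\partial f(y,y')=f(y')-f(y)$ for $f\in\R^{\cY}$.

A \emph{generator} is a square matrix with nonnegative off-diagonal entries and zero row
sums. Its left kernel contains a probability vector. If it is irreducible, its right
kernel consists of the constants and its left kernel is spanned by a positive vector. We
also use Stiemke's theorem \cite{Sti}: if a subspace of $\R^n$ contains no nonzero
nonnegative vector, then its orthogonal complement contains a positive vector.

\subsection{Exponential families of stochastic matrices}

For $F$ positive on $\cE$, with Perron root $\rho$ and right Perron vector $v$, put
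$\stoch(F)(y,y')=F(y,y')v(y')/(\rho v(y))$. Let
$\cN=\{\partial f+a: f\in\R^{\cY},\,a\in\R\}\subset\R^{\cE}$. By
\cite[Section~3]{Nag05}, the map $\stoch\circ\exp$ induces a diffeomorphism from
$\R^{\cE}/\cN$ onto $\cW$, and the \emph{e-families} are the images of affine subspaces.
Thus the e-families containing $P$ are the sets
\begin{equation}\label{eq:efamily}
\{\stoch(P\odot e^{G}):G\in\cL\}=\{Q\in\cW:\log Q-\log P\in\cL\},
\end{equation}
where $\cL\supset\cN$ is a linear subspace. The dimension is $\dim\cL/\cN$. The
\emph{e-hull} of a family is the smallest e-family containing it. With $\pi_Q$ the
stationary distribution of $Q$, the divergence rate is
\[
D(Q\|Q')=\sum_{(y,y')\in\cE}\pi_Q(y)Q(y,y')\log\frac{Q(y,y')}{Q'(y,y')}.
\]

\subsection{Lumpability}

A surjection $\kappa\colon\cY\to\cX$ has fibers $\cS_x=\kappa^{-1}(x)$ and cuts a matrix
into blocks $\cS_x\times\cS_{x'}$. A matrix is \emph{$\kappa$-lumpable} when, within each
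block, all rows have the same sum \cite{KS}. The lumpable members of $\cW$ form the
convex set $\cW_\kappa(\cY,\cE)$.

\paragraph{Problem statement---}
We seek all e-families that are convex as sets of matrices. They include all e-families
defined by affine constraints on transition probabilities. They should not be confused
with mixture families of Markov chains, which are affine in the edge measure
$\pi_Q(y)Q(y,y')$ and are not the subject of this paper. Families are always nonempty.

\paragraph{First approach---}
By analogy with distributions, one might expect only products of simplices, with one
factor for each class of states of some lumping. This fails already for binary chains in
which $X_t$ depends on the past only through $X_{t-2}$: the two contexts do not define a
lumping, yet the model is exponential (Example~\ref{ex:lag}). The reason is a
conservation law, and the general answer is built from such laws.

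\section{Colored chains}\label{sec:colored}

A \emph{colored chain} $(P,c)$ consists of $P\in\cW$ and a surjection $c\colon\cE\to\cI$
onto a set of $m$ colors. Let
\[
M(y,i)=\sum_{y':\,c(y,y')=i}P(y,y'),\qquad y\in\cY,\ i\in\cI .
\]
A vector $g\in\R^{\cI}$ is a \emph{payoff}. Along a trajectory it accumulates the fortune
$\sum_{t<n}g(c(Y_t,Y_{t+1}))$.

\begin{definition}[Fair and bounded payoffs]
The payoff $g$ is \emph{fair} if $Mg=0$, and \emph{bounded} if $g\circ c=\partial f$ for
some $f\in\R^{\cY}$. We denote the two subspaces by $\cM$ and $\cB$.
\end{definition}

The first condition says that the fortune is a martingale under $P$. By strong
connectivity, the second says that the fortune is bounded over all paths. For $Q\in\cW$,
let $\eta_Q(i)=\sum_{c(y,y')=i}\pi_Q(y)Q(y,y')$ be the stationary frequency of color $i$.

\begin{lemma}\label{lem:transversal}
For every positive $w\in\R^{\cI}$, we have $\cM\cap(w\odot\cB)=\{0\}$, and some positive
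vector $r_w$ is orthogonal to $\cM+w\odot\cB$. If $Q=P\odot(w\circ c)$ is stochastic, we
can take $r_w=\eta_Q/w$.
\end{lemma}

\begin{proof}
Consider the irreducible generator
$(Lf)(y)=\sum_{y'}P(y,y')\,w(c(y,y'))\,\partial f(y,y')$, with stationary distribution
$\pi$. If $b\circ c=\partial f$, then $M(w\odot b)=Lf$. Hence $w\odot b$ is fair only if
$f$ is constant, that is, only if $b=0$. The vector $r_w=M\trn\pi$ is positive and
orthogonal to $\ker M$, and $\ip{r_w}{w\odot b}=\ip{\pi}{Lf}=0$. If $Q$ is stochastic,
then $L=Q-\mathrm{Id}$, so $\pi=\pi_Q$ and $w\odot r_w=\eta_Q$.
\end{proof}

Taking $w=\one$ gives $\cM\oplus\cB\subset\eta_P^\perp$. In particular
$\one\notin\cM\oplus\cB$ and $\dim\cM+\dim\cB\le m-1$. We call $(P,c)$ \emph{split} when
equality holds, that is, when $\R^{\cI}=\cM\oplus\cB\oplus\R\one$. In terms of the space
of potentials
\[
\Phi=\{f\in\R^{\cY}:\partial f\text{ is constant on each color class}\},
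\]
which has dimension $\dim\cB+1$, this reads
\begin{equation}\label{eq:rank}
\dim\Phi\le\rank M,\qquad\text{with equality if and only if $(P,c)$ is split.}
\end{equation}
A colored chain defines a convex family and an e-family,
\[
\cV(P,c)=\{P\odot(w\circ c): w\in\one+\cM,\ w>0\},\qquad
\cH(P,c)=\{\stoch(P\odot e^{g\circ c}):g\in\R^{\cI}\}.
\]

\begin{proposition}\label{prop:split}
We have $\cV(P,c)\subset\cH(P,c)$, with equality if and only if $(P,c)$ is split.
\end{proposition}

\begin{proof}
The inclusion follows by taking $g=\log w$. Since $g\circ c\in\cN$ exactly when
$g\in\cB\oplus\R\one$, the family $\cH(P,c)$ is a connected manifold of dimension
$m-1-\dim\cB$. The family $\cV(P,c)$ is a manifold of dimension $\dim\cM$, so equality
forces splitting. Conversely, if the dimensions agree, $\cV(P,c)$ is open in $\cH(P,c)$
by invariance of domain. It is also closed, being the intersection of $\cW$ with a linear
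subspace. Hence the two coincide.
\end{proof}

The \emph{canonical coloring} of a family $\cV$ gives edges $e,e'$ the same color when
the ratio $Q(e)/Q(e')$ is the same for all $Q\in\cV$. Given $P\in\cV$, each $Q\in\cV$ is
then of the form $P\odot(w_Q\circ c)$, so $\cV\subset\cV(P,c)$. The maps
$Q\mapsto w_Q(i)$ are pairwise distinct affine functions on $\cV$, all equal to $1$ at $P$.

\begin{proposition}[Exponential hull of a convex family]\label{prop:hull}
Let $\cV\subset\cW$ be convex with canonical coloring $c$, and let $P\in\cV$. The e-hull
of $\cV$ is $\cH(P,c)$. Consequently, $\cV$ is an e-family if and only if
$\cV=\cV(P,c)$ and $(P,c)$ is split.
\end{proposition}

\begin{proof}
A convex set is not covered by finitely many hyperplanes of its affine hull. So there is
$Q\in\cV$ for which $g=w_Q-\one$ has pairwise distinct entries. Suppose the e-family
\eqref{eq:efamily} contains $\cV$. It contains the segment from $P$ to $Q$, so
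$\log(\one+sg)\circ c\in\cL$ for $0\le s\le1$. Differentiating at $s=0$ shows that
$g^{\odot n}\circ c\in\cL$ for all $n\ge1$, and this also holds for $n=0$ since
$\cN\subset\cL$. By Vandermonde's determinant these powers span $\R^{\cI}$, so the
e-family contains $\cH(P,c)$. The statement now follows from
$\cV\subset\cV(P,c)\subset\cH(P,c)$ and Proposition~\ref{prop:split}.
\end{proof}

It remains to find all split colored chains.

\section{Characterization of convex e-families}

\subsection{Game trees}

We consider rooted trees with leaf set $\cI$ in which every internal node $u$ has a set
$\ch(u)$ of at least two children. A node is identified with the set of leaves below it.
For $m=1$ the tree is a single leaf.

\begin{definition}[Game tree]\label{def:tree}
A \emph{game} at $u$ is a family of payoffs $(h_v)_{v\in\ch(u)}$ such that
\begin{enumerate}[(G1)]
\item each $h_v$ vanishes outside $u$, and $\sum_{v\in\ch(u)}h_v=0$;
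\item $h_v(i)\ge0$ for all $i\in u\setminus v$;
\item the digraph on $\ch(u)$, with an arc $v'\to v$ when $v'\ne v$ and $h_v$ is not
identically zero on $v'$, is strongly connected.
\end{enumerate}
A \emph{game tree} is a tree with a game at each internal node. For a given colored
chain, a game is fair (bounded) if all its payoffs are fair (bounded).
\end{definition}

In words, when color $i\in v'$ occurs, player $v'$ pays $h_v(i)$ to each sibling $v$.
Condition (G3) says that money can travel from any player to any other. A bounded game
with integer payoffs is a chip-firing rule: the state of the chain determines a pile of
chips for each player, and each transition moves chips according to its color.

\begin{theorem}[Structure of convex e-families]\label{thm:main}
A family $\cV\subset\cW(\cY,\cE)$ is a convex e-family if and only if there are a colored
chain $(P,c)$ and a game tree on its colors, every game of which is fair or bounded, such
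that
\[
\cV=\{P\odot((\one+g)\circ c): g\in\cM_0,\ \one+g>0\},
\]
where $\cM_0$ is spanned by the payoffs of the fair games. In this case
\[
\cV=\{\stoch(P\odot e^{g\circ c}):g\in\cM_0\},\qquad
\dim\cV=\sum_{u\text{ fair}}\bigl(|\ch(u)|-1\bigr).
\]
One may take for $P$ any member of $\cV$ and for $c$ the canonical coloring, and the
bounded games may be chosen with integer payoffs.
\end{theorem}

\begin{example}
The lumpable family of \cite[Example~4.2]{WW}, on states $0,1,2,3$, consists of the
matrices
\[
\left(\begin{array}{cc|cc}
0&0&0&1\\ 0&0&\alpha&1-\alpha\\ \hline
0&p&1-p&0\\ \beta&p-\beta&0&1-p
\end{array}\right).
\]
The two loops share a color $\circ$, and every other edge has its own. The pairs
$\{12,13\}$ and $\{30,31\}$ each play a fair game, in which a color pays its opponent the
opponent's probability. Next, $\{03\}$, $\{12,13\}$, $\{21\}$ and $\{30,31\}$ play a
bounded game with one chip, which marks the current state. At the root, their union plays
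a fair game against $\circ$: the color $\circ$ pays $p$, and each of $21$, $30$, $31$
pays $1-p$. The three fair games account for the three parameters.
\end{example}

\subsection{Sufficiency}

\begin{lemma}\label{lem:tree}
The vectors orthogonal to all payoffs of a game tree form a line spanned by a positive
vector. The game at $u$ spans a space of dimension $|\ch(u)|-1$, and the sum of these
spaces is direct, of dimension $m-1$.
\end{lemma}

\begin{proof}
We show by induction that the vectors supported on $u$ and orthogonal to the games at and
below $u$ are the multiples of a vector $\zeta_u$ that is positive on $u$. This is clear
for a leaf. For an internal node, orthogonality to the games strictly below $u$ means
having the form $\sum_{v'\in\ch(u)}\lambda_{v'}\zeta_{v'}$. Orthogonality to the game at
$u$ then reads $\lambda\trn L=0$, where $L(v',v)=\ip{\zeta_{v'}}{h_v}$. By (G1)--(G3),
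$L$ is an irreducible generator, which completes the induction.

The payoffs therefore span a space of dimension $m-1$. By (G1), the game at $u$
contributes at most $|\ch(u)|-1$, and these numbers add up to $m-1$.
\end{proof}

\begin{corollary}\label{cor:sufficient}
If every game of a game tree is fair or bounded for $(P,c)$, then $(P,c)$ is split, the
fair games span $\cM$, and the bounded games span $\cB$.
\end{corollary}

\begin{proof}
The payoffs span an $(m-1)$-dimensional subspace of $\cM\oplus\cB$, whose dimension is at
most $m-1$.
\end{proof}

\subsection{Necessity}\label{sec:necessary}

The first step turns the dimension count into a statement about signs.

\begin{lemma}\label{lem:sign}
Let $(P,c)$ be split and $\emptyset\ne\cJ\subsetneq\cI$. There is a payoff
$g\in\cM\cup\cB$ whose restriction to $\cJ$ is nonnegative and nonzero.
\end{lemma}

\begin{proof}
Suppose not, and apply Stiemke's theorem to the restrictions of $\cM$ and of $\cB$ to
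$\cJ$. We obtain $r\perp\cM$ and $t\perp\cB$, both positive on $\cJ$ and zero elsewhere.
Choose a positive $w$ with $t=w\odot r$. Then $r$ is orthogonal to $\cM+w\odot\cB$. By
Lemma~\ref{lem:transversal} and splitting, this space is a hyperplane with a positive
normal $r_w$. So $r$ is a nonzero multiple of $r_w$, although it vanishes outside $\cJ$.
\end{proof}

The point is that $g$ is purely fair or purely bounded. We use this to grow the tree from
its leaves. Call a partition $\cP$ of $\cI$ \emph{resolved} if each part carries a game
tree whose payoffs, extended by zero to $\cI$, form only fair or bounded games.

\begin{proposition}[Merging]\label{prop:merge}
Let $(P,c)$ be split and let $\cP$ be resolved, with $|\cP|\ge2$. Some set
$\Gamma\subset\cP$ with $|\Gamma|\ge2$ is the set of players of a game that is either
fair, or bounded with integer payoffs.
\end{proposition}

\begin{proof}
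Write $\eta=\eta_P$ and $\eta_v=\eta\odot\one_v$. For $v\in\cP$, let $\cM_v\subset\cM$
and $\cB_v\subset\cB$ be spanned by the fair and by the bounded games of the tree on $v$.
By Lemma~\ref{lem:tree}, their sum has dimension $|v|-1$. It is orthogonal to $\eta$, so
\begin{equation}\label{eq:local}
\cM_v\oplus\cB_v=\{g\in\R^{\cI}: g\text{ vanishes outside }v,\ \ip{\eta_v}{g}=0\}.
\end{equation}

\emph{Choosing the players.} For each $v\in\cP$, Lemma~\ref{lem:sign} with
$\cJ=\cI\setminus v$ gives $g_v\in\cM\cup\cB$ that is nonnegative and nonzero outside
$v$. Draw an arc $v'\to v$ when $v'\neq v$ and $g_v$ is not identically zero on $v'$. Let
$\Gamma$ be a strongly connected component that no arc enters from outside. Every vertex
has an incoming arc, so $|\Gamma|\ge2$. For $v\in\Gamma$, the payoff $g_v$ vanishes
outside $u=\bigcup_{v'\in\Gamma}v'$.

Define $L(v',v)=\ip{\eta_{v'}}{g_v}$ for $v,v'\in\Gamma$. An off-diagonal entry is
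positive on an arc and zero otherwise, and column $v$ sums to $\ip{\eta}{g_v}=0$. Thus
$L\trn$ is an irreducible generator, and $\ker L$ is spanned by a positive vector
$\lambda$. The payoff $\sum_{v}\lambda_vg_v$ is supported on $u$ and orthogonal to every
$\eta_{v'}$ with $v'\in\Gamma$. Applying \eqref{eq:local} to its restriction to each part
gives
\begin{equation}\label{eq:decomp}
\sum_{v\in\Gamma}\lambda_vg_v=\sum_{v\in\Gamma}a_v+\sum_{v\in\Gamma}b_v,
\qquad a_v\in\cM_v,\quad b_v\in\cB_v .
\end{equation}

\emph{All players have the same type.} Let $\Gamma_0=\{v\in\Gamma:g_v\in\cM\}$. Since
$\cM\cap\cB=\{0\}$, the fair parts of the two sides of \eqref{eq:decomp} agree:
\[
\sum_{v\in\Gamma_0}\lambda_vg_v=\sum_{v\in\Gamma}a_v .
\]
The right-hand side is orthogonal to every $\eta_{v'}$, so
$\lambda\odot\one_{\Gamma_0}\in\ker L$. As this kernel is spanned by $\lambda>0$, either
$\Gamma_0=\Gamma$ or $\Gamma_0=\emptyset$.

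\emph{Making the game zero-sum.} If $\Gamma_0=\Gamma$, put $h_v=\lambda_vg_v-a_v\in\cM$.
If $\Gamma_0=\emptyset$, put $h_v=\lambda_vg_v-b_v\in\cB$. In both cases the $h_v$ vanish
outside $u$ and sum to zero. Moreover $h_v=\lambda_vg_v$ outside $v$, which gives (G2)
and (G3).

Finally, $\cB$ is a rational subspace. In the bounded case, require that $h_v\in\cB$,
that $\sum_vh_v=0$, and that $h_v$ have the signs of $g_v$ outside $v$. This homogeneous
system of rational equations and strict inequalities has a real solution, hence an
integer one, and every solution is a game.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given such a tree, Corollary~\ref{cor:sufficient} shows that $(P,c)$ is split and
$\cM_0=\cM$. So $\cV=\cV(P,c)=\cH(P,c)$ is a convex e-family by
Proposition~\ref{prop:split}. The exponential form follows from
$\R^{\cI}=\cM\oplus\cB\oplus\R\one$, and the dimension from Lemma~\ref{lem:tree}.

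Conversely, let $\cV$ be a convex e-family, $P\in\cV$, and $c$ the canonical coloring. By
Proposition~\ref{prop:hull}, $\cV=\cV(P,c)$ and $(P,c)$ is split. The partition of $\cI$
into singletons is resolved. Replacing the parts in $\Gamma$ by their union, with the
game of Proposition~\ref{prop:merge} at the new root, gives a resolved partition with
fewer parts. After at most $m-1$ steps we have a game tree on $\cI$, and $\cM_0=\cM$ by
Corollary~\ref{cor:sufficient}.
\end{proof}

\subsection{Realization and complete invariant}

A \emph{typed game tree} is a game tree whose internal nodes are labeled ``fair'' or
``bounded'', with integer payoffs at the bounded nodes. This notion makes no reference to
a chain. We now show that no further restriction is hidden in Theorem~\ref{thm:main}.

\begin{theorem}[Realization]\label{thm:realization}
For every typed game tree there is a colored chain, on a finite strongly connected graph,
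for which each game has the prescribed type.
\end{theorem}

\begin{proof}
Let $K\ge1$ be an integer bounding the absolute values of the payoffs at bounded nodes.
A \emph{configuration} $\nu$ assigns an integer $\nu_v\ge0$ to each child $v$ of each
bounded node $u$, subject to $\sum_{v\in\ch(u)}\nu_v=K|\ch(u)|$. There are finitely many
configurations. Given $\nu$, we define a probability vector $r_u$ supported on $u$ for
every node $u$, starting with point masses at the leaves.
\begin{enumerate}[(i)]
\item If $u$ is bounded, select a child $v$ with $\nu_v\ge K$, and let $r_u=r_v$.
\item If $u$ is fair, the matrix $L(v',v)=\ip{r_{v'}}{h_v}$ on $\ch(u)$ is a generator by
(G1) and (G2). Select a probability vector $\lambda$ with $\lambda\trn L=0$, and let
$r_u=\sum_v\lambda_vr_v$.
\end{enumerate}
Let $r^\nu$ be the vector obtained at the root. Its restriction to any node $u$ is a
nonnegative multiple of $r_u$. By (ii), $r^\nu$ is therefore orthogonal to all payoffs at
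fair nodes.

Suppose $r^\nu(i)>0$, and put $\nu^i_v=\nu_v+h_v(i)$. At a bounded node not containing
$i$, nothing changes. At a bounded node containing $i$, the color $i$ lies in the
selected child. That child holds at least $K$ chips and loses at most $K$, its siblings
lose none, and the total is preserved. Hence $\nu^i$ is a configuration.

Consider the chain on pairs $(\nu,j)$, $j\in\cI$, that moves from $(\nu,j)$ to
$(\nu^i,i)$ with probability $r^\nu(i)$, and give this transition the color $i$. Restrict
it to a closed communicating class. The rows of $M$ are vectors $r^\nu$, so the games
labeled fair are fair. At bounded nodes, $h_v\circ c=\partial\nu_v$. It remains to see
that every color occurs. The vector of stationary color frequencies is a probability
vector orthogonal to all fair and all bounded payoffs, so it is positive by
Lemma~\ref{lem:tree}.
\end{proof}

Many chains realize the same tree, since the selections may be randomized or may use
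additional memory. These choices do not affect the geometry. For a convex e-family $\cV$
with base point $P$, call the pair $(\cM,\cB)$ of its canonical coloring the
\emph{signature} of $(\cV,P)$. Two pointed families, possibly on different graphs, are
\emph{equivalent} if some affine bijection between them matches the base points and
preserves $D$.

\begin{theorem}[Complete invariant]\label{thm:invariant}
Two pointed convex e-families are equivalent if and only if their signatures agree up to
relabeling the colors. The signatures that occur are exactly the pairs formed by the
spans of the fair and of the bounded games of a typed game tree in which any two colors
are distinguished by some fair payoff.
\end{theorem}

\begin{proof}
The map $Q\mapsto w_Q$ identifies $\cV$ affinely with the positive part of $\one+\cM$,
and
\begin{equation}\label{eq:div}
D(Q\|Q')=\ip{\eta_Q}{\log w_Q-\log w_{Q'}}.
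\end{equation}
By Lemma~\ref{lem:transversal} and splitting, $\eta_Q$ is the only probability vector
with $\eta_Q\perp\cB$ and $\eta_Q/w_Q\perp\cM$. So the signature determines $D$, and equal
signatures give equivalent families.

Conversely, identify two equivalent families through the bijection. For fixed $Q$,
\[
D(Q\|P)-D(Q\|Q')=\sum_i\eta_Q(i)\log w_{Q'}(i)
\]
as functions of $Q'$, for either coloring. Distinct nonconstant positive affine functions
equal to $1$ at $P$ have linearly independent logarithms. Indeed, on a generic segment
from $P$ these become $\log(1+sa_j)$ with distinct nonzero $a_j$, and Vandermonde's
determinant applies. Since $\eta_Q>0$, the two colorings have the same nonconstant
functions $Q'\mapsto w_{Q'}(i)$, with the same frequencies $\eta_Q(i)$. Each has at most
one further color, with $w(i)\equiv1$, present exactly when these frequencies sum to less
than one. After relabeling, the maps $Q\mapsto w_Q$ and $Q\mapsto\eta_Q$ thus agree.

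The first map determines $\cM$. The second is injective, because \eqref{eq:div} gives
$D(Q\|Q')+D(Q'\|Q)=0$ when $\eta_Q=\eta_{Q'}$. It is continuous with values in
$\{t\in\cB^\perp:\ip{t}{\one}=1\}$, an affine space of dimension $\dim\cV$. Its image is
therefore open in that space and spans $\cB^\perp$, which determines $\cB$.

Finally, $c$ is the canonical coloring of $\cV(P,c)$ exactly when $\cM$ distinguishes any
two colors. The last claim follows from Theorems~\ref{thm:main} and~\ref{thm:realization}
and Corollary~\ref{cor:sufficient}.
\end{proof}

\begin{remark}[Duality]
If all payoffs of a typed tree are integers, exchanging the two labels gives another
typed tree. The two resulting e-families have dimensions adding up to $m-1$. This
resembles the duality theorem for free-choice nets \cite{DE}.
\end{remark}

\section{Monotonicity and universality}

We first extend \cite[Theorem~5.1]{WW}, which is the case $\cV=\cW_\kappa(\cY,\cE)$ of
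the following statement.

\begin{proposition}[Monotonicity]
Let $\cV\subset\cW(\cY,\cE)$ be a convex e-family, and let $\cE'\subset\cE$ be such that
$(\cY,\cE')$ is strongly connected. If $\cV'=\overline{\cV}\cap\cW(\cY,\cE')$ is
nonempty, then it is a convex e-family.
\end{proposition}

\begin{proof}
Write $\cV=\cV(P,c)$ with $(P,c)$ split, so that
$\overline\cV=\{P\odot(w\circ c):w\ge0,\ Mw=\one\}$. For $P'\in\cV'$, we have
$\cV'=\cV(P',c')$, where $c'$ is the restriction of $c$ to $\cE'$. The matrix $M'$ of
$(P',c')$ consists of rescaled columns of $M$, and its space of potentials $\Phi'$
contains $\Phi$. Hence $\dim\Phi'\ge\dim\Phi=\rank M\ge\rank M'$, and $(P',c')$ is split
by \eqref{eq:rank}.
\end{proof}

The closure of a convex e-family is a polytope. In contrast with the case of
distributions, there is no restriction on its combinatorial type.

\begin{theorem}[Universality]\label{thm:polytope}
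Every polytope is projectively equivalent to the closure of a convex e-family of
stochastic matrices.
\end{theorem}

\begin{proof}
Let the polytope have dimension $d\ge1$, and let $C\subset\R^{d+1}$ be the cone over it.
Its facet functionals $\ell_1,\dots,\ell_m$ generate the dual cone $C^*$. Choose a flag
of faces $\{0\}=F_{-1}\subset F_0\subset\dots\subset F_d=C^*$ with $\dim F_j=j+1$. The
sets $\cI_j=\{i:\ell_i\in F_j\setminus F_{j-1}\}$, $0\le j\le d$, are nonempty and
partition $\{1,\dots,m\}$. Fix $z_j\in\{\ell_i:i\in\cI_j\}$, and put
$\ell=\sum_j\varepsilon^jz_j$.

Take any $\mathbf i=(i_0,\dots,i_d)\in\cI_0\times\dots\times\cI_d$. Then
$\ell_{i_0},\dots,\ell_{i_j}$ is a basis of $\spann F_j$. In this basis $z_j$ has a
positive coefficient $a_j$ on $\ell_{i_j}$, because both lie strictly on the same side of
the facet $F_{j-1}$ of $F_j$. The coefficient of $\ell$ on $\ell_{i_j}$ is therefore
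$\varepsilon^j(a_j+O(\varepsilon))$. For small $\varepsilon>0$ and all $\mathbf i$
simultaneously,
\[
\ell=\sum_{j=0}^d\lambda_j(\mathbf i)\,\ell_{i_j}\qquad\text{with all }\lambda_j(\mathbf i)>0 .
\]
In particular $\ell$ is interior to $C^*$, so $\Pi=C\cap\{\ell=1\}$ is projectively
equivalent to the given polytope.

Let $\cY=\prod_j\mathbb Z/(2|\cI_j|)\mathbb Z$, with unit vectors $e_j$, and let
$\iota_j$ enumerate $\cI_j$ periodically around the $j$-th factor. Put
$\mathbf i(y)=(\iota_j(y_j))_j$. For $x$ in the relative interior of $\Pi$, define
\[
P_x(y,y+e_j)=\lambda_j(\mathbf i(y))\,\ell_{\iota_j(y_j)}(x),\qquad
c(y,y+e_j)=\iota_j(y_j).
\]
The graph is strongly connected, the rows of $P_x$ sum to $\ell(x)=1$, and $x\mapsto P_x$
is affine and injective. Fix such a point $x_0$.

For $\xi\in\ker\ell$, the payoff $(\ell_i(\xi)/\ell_i(x_0))_i$ is fair under $P_{x_0}$.
These payoffs form a space of dimension $d$. A payoff $b$ with zero sum on each $\cI_j$
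is bounded, with potential $f(y)=\sum_j\sum_{0\le s<y_j}b(\iota_j(s))$. These form a
space of dimension $m-d-1$. So $(P_{x_0},c)$ is split, the first space is all of $\cM$,
and $\{P_x\}=\cV(P_{x_0},c)$ is an e-family.
\end{proof}

The hierarchy in Theorem~\ref{thm:main} cannot be flattened either.

\begin{proposition}[Unbounded depth]\label{prop:depth}
For every $n\ge1$ there is a convex e-family whose canonical coloring admits only one
tree shape in Theorem~\ref{thm:main}: the complete binary tree of height $n$, with fair
and bounded levels alternating.
\end{proposition}

\begin{proof}
Take the complete binary tree on $2^n$ colors, and call its nodes dyadic. Put
$h_v=\one_{v'}-\one_v$ for siblings $v,v'$. Label the nodes of odd height fair and the
other internal nodes bounded, and apply Theorem~\ref{thm:realization}. The payoffs at
height one distinguish all colors, so the coloring is canonical. Up to sign, each
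internal node $z$ carries one Haar function $H_z$. These functions are mutually
orthogonal, and each of $\cM,\cB$ is spanned by those of the corresponding type.

Consider any other tree of fair or bounded games for this chain. We show by induction
that each of its internal nodes $u$ is dyadic and has its two halves as children. Let the
children $v_1,\dots,v_p$ of $u$ be dyadic, and assume that its game $(h'_{v_j})$ is fair;
the bounded case is symmetric. Let $A$ replace a vector by its average on each $v_j$.
Each $H_z$ is fixed or annihilated by $A$, so $A\cM\subset\cM$.

The matrix $(\ip{\one_{v_l}}{h'_{v_j}})_{l,j}$ is an irreducible generator, hence of rank
$p-1$. Its columns sum to zero because $\cM\perp\one$. So the $Ah'_{v_j}$ span all
zero-sum combinations of the $\one_{v_l}$, and
$x=\one_{v_1}/|v_1|-\one_{v_2}/|v_2|$ belongs to $\cM$.

Let $z$ be the smallest dyadic node containing $v_1$ and $v_2$. Then
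$\ip{x}{H_z}\neq0$. If $v_1,v_2$ are not dyadic siblings, a half $z'$ of $z$ strictly
contains one of them, and $\ip{x}{H_{z'}}\ne0$ as well. One of $z,z'$ is labeled bounded,
which contradicts $x\in\cM$. Hence any two children of $u$ are dyadic siblings. So $p=2$,
$u$ is dyadic, and $x$ is a multiple of $H_u$, which fixes the type of $u$.
\end{proof}

\section{Full classification for positive matrices and tied rows}

\subsection{Positive matrices}

On the complete graph the classification collapses, and a lumping map emerges by itself.

\begin{theorem}\label{thm:positive}
A family $\cV\subset\cW(\cY,\cY^2)$ is a convex e-family if and only if
\[
\cV=\cW(\cY,\cY^2)\cap\spann(A_1,\dots,A_m)
\]
for some surjection $\kappa\colon\cY\to\cX$ and nonzero nonnegative matrices $A_i$ such
that
\begin{enumerate}[(i)]
\item each $A_i$ is $\kappa$-lumpable;
\item the supports of the $A_i$ partition $\cY^2$;
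\item each support lies in one off-diagonal block, or in the union of the diagonal
blocks.
\end{enumerate}
\end{theorem}

\begin{proof}
Given such matrices, pick $P\in\cV$ and color the edges by supports, so that
$\cV=\cV(P,c)$. By (iii), $\Phi$ contains every function of $\kappa$. By (i), every
column of $M$ is a function of $\kappa$. Thus $\dim\Phi\ge|\cX|\ge\rank M$, and $(P,c)$
is split.

Conversely, write $\cV=\cV(P,c)$ with $k=\dim\Phi=\rank M$. Take a basis
$\one,f_1,\dots,f_{k-1}$ of $\Phi$, and let $\kappa=(f_1,\dots,f_{k-1})$ and
$\cX=\kappa(\cY)\subset\R^{k-1}$. The set $\cX$ spans $\R^{k-1}$ affinely, and the
increment $\kappa(y')-\kappa(y)$ depends only on $c(y,y')$.

Let $x$ be a vertex of the convex hull of $\cX$. Choose a linear functional with unique
maximizer $x$ and unique minimizer $x'$ on $\cX$. As the graph is complete, there is an
edge from $\cS_x$ to $\cS_{x'}$; let $i_x$ be its color. Only edges from $\cS_x$ to
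$\cS_{x'}$ achieve the same decrease of the functional. Hence column $i_x$ of $M$ is
nonzero and supported in $\cS_x$.

There are at least $k$ vertices, and their columns have disjoint supports. Since
$\rank M=k$, there are exactly $k$ vertices, and these columns span the column space of
$M$. That space contains $M\one=\one$. It follows that every point of $\cX$ is a vertex
and that column $i_x$ is a multiple of $\one_{\cS_x}$. So $\cX$ is affinely independent,
and every column of $M$ is a function of $\kappa$.

Let $A_i=P\odot\one_{c^{-1}(i)}$. By affine independence, a nonzero difference $x'-x$
determines the pair $(x,x')$, which gives (iii). The rows of $A_i$ in $\cS_x$ therefore
meet a single block, and they have the same sum $M(\cdot,i)$. This gives (i), and (ii) is
clear.
\end{proof}

\begin{remark}
Suppose all members of $\cV$ have identical rows. The canonical color of $(y,y')$ is then
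that of $(y',y')$, so (iii) forces $|\cX|=1$. We recover the simplices of
\cite{Nag17,OI17}. For another example, the positive matrices invariant under a
permutation group form an e-family, with $\kappa$ the orbit map and $A_i$ the indicators
of the orbits on $\cY^2$.
\end{remark}

\subsection{Tied rows}

Let $\gamma\colon\cY\to\cZ$ be a surjection assigning a \emph{context} to each state.
Suppose that the edges leaving $y$ are labeled bijectively by an alphabet
$\cA_{\gamma(y)}$ with at least two letters. The model $\cV_\gamma$ gives the edge with
label $a$ the probability $p(a|\gamma(y))$, where the positive distributions $p(\cdot|z)$
are arbitrary. Its canonical colors are the pairs $(z,a)$, we have
$\cV_\gamma=\cV(P,c)$ for any $P\in\cV_\gamma$, and $\rank M=|\cZ|$.

\begin{corollary}\label{cor:tied}
The model $\cV_\gamma$ is an e-family if and only if there is a tree with leaf set $\cZ$
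whose internal nodes all carry bounded games, the leaf $z$ standing for the set of colors
$\{z\}\times\cA_z$.
\end{corollary}

\begin{proof}
The colors of context $z$ play the fair game $h_{(z,a)}(z,a')=p(a|z)-\one_{\{a=a'\}}$,
and together these games span $\cM$. Sufficiency follows from Theorem~\ref{thm:main}. For
necessity, apply Proposition~\ref{prop:merge} repeatedly, starting from the partition
into contexts. By the directness in Lemma~\ref{lem:tree}, no further game can be fair.
\end{proof}

For chains of order $k$, take $\cY=\cA^k$, and let the label $a$ lead from
$y=(y_1,\dots,y_k)$ to $ya=(y_2,\dots,y_k,a)$. The model is a \emph{finite-state machine}
if $\gamma(ya)$ is a function of $\gamma(y)$ and $a$. This is the case of one game played
with a single chip, which marks the current context. In a context tree with more than one
leaf, the context determines the last symbol. The next result thus extends the theorem of
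\cite{TK07,TN17} beyond trees.

\begin{corollary}
Suppose that $\gamma(y)$ determines $y_k$. Then $\cV_\gamma$ is an e-family if and only
if it is a finite-state machine.
\end{corollary}

\begin{proof}
Let $\cC$ be the space of functions of $\gamma$, and put $S_af(y)=f(ya)$. Then
$\Phi=\{f:f-S_af\in\cC\text{ for all }a\}$. The model is a finite-state machine exactly
when $S_a\cC\subset\cC$ for all $a$, that is, when $\cC\subset\Phi$. In that case it is
split by \eqref{eq:rank}.

Conversely, assume $\dim\Phi=\dim\cC$. For each $a$, the kernel of $\mathrm{Id}-S_a$
consists of the constants, since $S_a^kf$ is constant. So $\mathrm{Id}-S_a$ maps $\Phi$
onto the hyperplane $\{\varphi\in\cC:\varphi(a,\dots,a)=0\}$. Let $\varphi$ be the
indicator of a context, and choose $a$ different from its last symbol. Then
$S_a\varphi=0$ and $\varphi$ lies in that hyperplane. Hence
$\varphi-S_a\varphi=\varphi=f-S_af$ for some $f\in\Phi$. So $\varphi-f$ is constant, and
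$\varphi\in\Phi$.
\end{proof}

\begin{example}[Several chips]\label{ex:lag}
Let $k\ge2$ and $\gamma(y)=y_1$, so that $X_t$ depends on the past only through
$X_{t-k}$. This is not a finite-state machine. Give player $z\in\cA$ one chip for each
occurrence of $z$ in $y$. The color $(z,a)$ moves one chip from $z$ to $a$, so we have a
bounded game with $k$ chips, and the model is an e-family by Corollary~\ref{cor:tied}.
\end{example}

\section{Algorithmics}

\begin{proposition}
Let a nonempty family $\cV\subset\cW(\cY,\cE)$ be given by affine equations with rational
coefficients. In time polynomial in the input size, one can decide whether $\cV$ is an
e-family and, if so, compute a game tree as in Theorem~\ref{thm:main}.
\end{proposition}

\begin{proof}
Find a rational $P\in\cV$ by linear programming. Gaussian elimination gives the affine
hull of $\cV$, the canonical coloring, and bases of $\cM$ and $\cB$. Both $\cV$ and
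$\cV(P,c)\supset\cV$ are intersections of $\cW$ with affine spaces. So, by
Proposition~\ref{prop:hull}, $\cV$ is an e-family exactly when
$\dim\cV+\dim\cB=m-1$.

The tree is built in at most $m-1$ rounds of Proposition~\ref{prop:merge}. In each round,
every $g_v$ is found with at most two linear programs, one over $\cM$ and one over $\cB$.
The set $\Gamma$ is found by computing strongly connected components. One more linear
program gives payoffs $h_v$ in the appropriate space that sum to zero and have the signs
of $g_v$ outside $v$; it is feasible by the proof of Proposition~\ref{prop:merge}. All
these programs involve only the fixed bases of $\cM$ and $\cB$, the current partition and
sign patterns, so their size does not grow from one round to the next.
\end{proof}

\end{document}
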